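# Strong Isotonicity in the Parametric Linear Complementarity Problem with an Arbitrary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the problem $w=Mz+q+\lambda p$, $w,z\ge0$, $w^Tz=0$, $\lambda\ge0$, we determine all pairs $(q,M)$ whose solutions are isotone in $\lambda$ for every direction $p$. Nothing is assumed about $M$ or $q$. The criterion is that $M$ be a $P_0$-matrix, that $\operatorname{adj}(M_{JJ})q_J\ge0$ for every index set $J$, and that $M_{JJ}x=q_J$ be inconsistent whenever $M_{JJ}$ is singular. Danao showed that isotonicity for all nonzero $q\ge0$ and all $p$ forces $M$ to be a $P$- or $P_1^*$-matrix. We show that the $n$ unit vectors $q$, with $p$ near $-q$, already force this, and that among nonzero base points no unit vector can be spared. For rational data, the criterion can be checked in polynomial time when $M$ is known to be column adequate. This covers $P$-matrices, $P_1^*$-matrices and symmetric positive semidefinite matrices. For sufficient matrices, checking it is coNP-complete even when $q$ is the vector of ones.

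**Key Words.** Parametric linear complementarity problem, isotone solutions, $P_0$-matrices, adequate matrices, sufficient matrices, computational complexity.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. A solution of the linear complementarity problem LCP$(q,M)$ is a pair $(w;z)$ with

$$w=Mz+q,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0.$$

Given a direction $p\ne0$, the problems LCP$(q+\lambda p,M)$, $\lambda\ge0$, form the parametric problem PLCP$(q+\lambda p,M)$. It has *isotone solutions* if $z^1\le z^2$ whenever $0\le\lambda_1<\lambda_2$ and $(w^i;z^i)$ solves LCP$(q+\lambda_ip,M)$ for $i=1,2$. Any two parameter values at which solutions exist are compared, as in the proof of Lemma 3.2 of Ref. 5. The pair $(q,M)$ is *strongly isotone* if this holds for every $p\neq0$.

The study of isotonicity began with a question of Maier (Ref. 1) from structural mechanics. For a $P$-matrix $M$ and $q\ge0$, Cottle (Ref. 2) proved that $(q,M)$ is strongly isotone iff

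$$(M_{JJ})^{-1}q_J\ge0\quad\text{for every index set }J.\tag{1}$$

He also showed that this holds for all $q\ge0$ iff $M$ is a Minkowski matrix. Kaneko (Ref. 3) treated $Z$-matrices. Megiddo (Ref. 4) gave direct proofs of Cottle's results for a wider class of matrices. We know Ref. 4 only from its abstract, and claim no priority for the elementary Lemma 3.1 below.

Danao (Ref. 5) proved that if $(q,M)$ is strongly isotone for every nonzero $q\ge0$, then $M$ is a $P$-matrix or a $P_1^*$-matrix. He also extended (1) to $P_1^*$-matrices. For a single $q$, other matrices occur. Take

$$M=\begin{bmatrix}0&1\\-1&1\end{bmatrix},$$

which is neither a $P$-, a $P_1^*$-, nor a $Z$-matrix. By Theorem 3.1 below, $(q,M)$ is strongly isotone iff $q_1\ge q_2\ge0$ and $q_1>0$. With $q=(1,1)^T$ and $p=(-1,0)^T$, the solutions are:

(a) for $0\le\lambda<1$, $z=(0,0)$;

(b) for $\lambda=1$, $z=(s,0)$ with $0\le s\le1$;

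(c) for $\lambda>1$, $z=(\lambda,\lambda-1)$.

Thus a strongly isotone pair can have a jump in the interior of the parameter interval.

Condition (1) also raises a computational question, since it involves exponentially many submatrices. Its strict form defines the $n$-step vectors of Pang and Chandrasekaran (Ref. 6). For $P$-matrices these can be recognized by linear programming, by Ref. 6 and the work of Morris and Lawrence (Ref. 7). Chu (Ref. 8) extended the notion to degenerate matrices. Recently, Kosachev (Ref. 9, Theorem 6.2) used a diagonal perturbation to check (1) in polynomial time for $q=e$, the vector of ones, and symmetric positive definite $M$. He also handled the proper submatrices of a symmetric positive semidefinite matrix whose kernel is spanned by $e$.

This paper characterizes the strongly isotone pairs with no hypothesis on $M$ or $q$ (Theorem 3.1). From this we find exactly which sets of nonzero base points yield Danao's conclusion (Theorem 4.1), and we place the theorems of Cottle and Danao in one scale (Theorem 4.2). We then give a polynomial test for every $q$ and every column adequate matrix (Theorem 5.2), which uses no perturbation. Finally, we show that the problem is coNP-complete for sufficient matrices, even when $q=e$ and all the determinantal inequalities generalizing (1) are known to hold (Theorem 6.1 and Corollary 6.1).

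## 2. Definitions and Notations

Let $N=\{1,\dots,n\}$, and let $e^i$ be the $i$th unit vector. We write $J+k$ and $J-k$ for $J\cup\{k\}$ and $J\setminus\{k\}$. The componentwise product is $x\circ y$, and $x=x^+-x^-$ is the decomposition into positive and negative parts. The letter $D$ always denotes a diagonal matrix with entries $d_i\ge0$. It is *positive* if all $d_i>0$.

A matrix is in $P$ (in $P_0$) if its principal minors are positive (nonnegative). It is in $P_1$ if it is in $P_0$ and exactly one principal minor vanishes. It is in $Q$ if its LCP is solvable for every $q$. The class $P_1^*$ consists of the singular matrices in $P_1\setminus Q$.

A $Z$-matrix has nonpositive off-diagonal entries. A Minkowski matrix, or $K$-matrix, is a member of $Z\cap P$. An *almost $K$-matrix* is a singular $Z$-matrix whose proper principal submatrices are $K$-matrices.

$M$ is *column adequate* if $x\circ Mx\le0$ implies $Mx=0$. It is *column sufficient* if $x\circ Mx\le0$ implies $x\circ Mx=0$, and *sufficient* if both $M$ and $M^T$ are column sufficient. We use two standard facts (Ref. 10): $P\subseteq Q$, and $K$-matrices have nonnegative inverses.

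For $J\subseteq N$ and $k\notin J$, put

$$\Delta_J=\det M_{JJ},\qquad \Gamma_{J,k}=\det\begin{bmatrix}M_{JJ}&q_J\\ M_{kJ}&q_k\end{bmatrix},$$

with $\Delta_\emptyset=1$ and $\Gamma_{\emptyset,k}=q_k$. By Cramer's rule, $\Gamma_{J-k,k}$ is the coordinate of $\operatorname{adj}(M_{JJ})q_J$ indexed by $k\in J$. If $\Delta_J\ne0$ and $k\notin J$, then

$$\Gamma_{J,k}=\Delta_J\,\bigl(q_k-M_{kJ}(M_{JJ})^{-1}q_J\bigr).\tag{2}$$

Hence, if $\Delta_J\ne0=\Delta_{J+k}$, the system $M_{J+k,J+k}\,x=q_{J+k}$ is consistent iff $\Gamma_{J,k}=0$.

The same determinants for $M+D$ are denoted by $\Delta_J(D)$ and $\Gamma_{J,k}(D)$. Writing $d^H=\prod_{i\in H}d_i$, multilinearity gives the familiar expansions (compare Ref. 9, Lemma 6.1)

$$\Delta_J(D)=\sum_{H\subseteq J}d^{J\setminus H}\Delta_H,\qquad \Gamma_{J,k}(D)=\sum_{H\subseteq J}d^{J\setminus H}\Gamma_{H,k}.\tag{3}$$

**Definition 2.1.** The pair $(q,M)$ is *admissible* if all $\Delta_J$ and all $\Gamma_{J,k}$ are nonnegative. Equivalently, $M\in P_0$ and $\operatorname{adj}(M_{JJ})q_J\ge0$ for every nonempty $J$.

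Admissibility implies $q\ge0$. For $M\in P$ it is the same as (1).

## 3. Necessary and Sufficient Conditions for Strong Isotonicity

We first eliminate $p$ and $\lambda$. Consider the condition

$$x\circ(q-Mx)\ge0\quad\Longrightarrow\quad x\ge0.\tag{S}$$

**Lemma 3.1.** (a) Assume (S). If $0\le\lambda_1<\lambda_2$ and $(w^i;z^i)$ solves LCP$(q+\lambda_ip,M)$ for $i=1,2$, then $z^1\le(\lambda_1/\lambda_2)z^2$.

(b) If (S) fails, every neighborhood of $-q$ contains a $p\ne0$ for which PLCP$(q+\lambda p,M)$ does not have isotone solutions.

**Proof.** (a) Put $\theta=\lambda_1/\lambda_2$ and $x=(\theta z^2-z^1)/(1-\theta)$. Then $q-Mx=(w^1-\theta w^2)/(1-\theta)$. By complementarity,

$$(1-\theta)^2\,x\circ(q-Mx)=\theta\,(z^2\circ w^1+z^1\circ w^2)\ge0 .$$

Hence $x\ge0$.

(b) Let $u=q-Mx$, where $x\circ u\ge0$ and $x_k<0$. Then $x^-\circ u^+=x^+\circ u^-=0$. Put $a=u^+-Mx^-$, so that $a-q=u^--Mx^+$. For $0<\delta<1$, let $p=\delta a-q$. Then

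$$(\delta u^+;\delta x^-)\quad\text{and}\quad \frac{\delta}{1-\delta}\,(u^-;x^+)$$

are solutions at $\lambda=1$ and $\lambda=1/(1-\delta)$, respectively. The coordinate $z_k$ is positive in the first and zero in the second. As $\delta\to0$ we have $p\to-q$, and $p\neq0$ for small $\delta$ unless $q=a=0$.

If $q=a=0$, take $p=\delta e$ instead. Then $z=x^-$ gives a solution at $\lambda=0$, and $z=0$ gives one at $\lambda=1$. □

**Lemma 3.2.** If (S) holds, then $(q,M)$ is admissible, and $M_{JJ}x=q_J$ is inconsistent whenever $\Delta_J=0$.

**Proof.** Extend a solution of

$$(M+D)_{JJ}\,x_J=q_J\tag{4}$$

by zeros. Then $x_i(q-Mx)_i=d_ix_i^2\ge0$ for all $i$, so $x\ge0$. Since the nonnegative orthant contains no line, (4) is inconsistent whenever its matrix is singular. The case $D=0$ is the second assertion.

We claim that $\Delta_J(D)\neq0$ for every $J$ and every positive $D$. Otherwise, fix a positive $D$ and a minimal $J$ with $\Delta_J(D)=0$, and choose $k\in J$. Replace $d_k$ by $d_k+s$, where $0<|s|<d_k$. The determinant of (4) becomes $s\Delta_{J-k}(D)\ne0$, and the solution has

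$$x_k=\frac{\Gamma_{J-k,k}(D)}{s\,\Delta_{J-k}(D)} .$$

This is nonnegative for both signs of $s$, so $\Gamma_{J-k,k}(D)=0$. By the remark after (2), the singular system (4) is then consistent, a contradiction.

The set of positive $D$ is connected, and $\Delta_J(D)>0$ for large multiples $D$ of $I$. Thus $\Delta_J(D)>0$ for all positive $D$. The solutions of (4) are nonnegative, so Cramer's rule gives $\Gamma_{J-k,k}(D)\ge0$ for $k\in J$. Now let $D\to0$. □

**Lemma 3.3.** Let $(q,M)$ be admissible. If (S) fails, there are $H$ and $k\notin H$ with $\Delta_H>0$ and $\Delta_{H+k}=\Gamma_{H,k}=0$.

**Proof.** Let $x$ violate (S), and let $J$ be its support. Put $d_i=(q-Mx)_i/x_i\ge0$ for $i\in J$, and $d_i=0$ otherwise. Then (4) holds. All terms in (3) are nonnegative. If $\Delta_J(D)>0$, Cramer's rule would give $x\ge0$. Hence $\Delta_J(D)=0$.

Choose a maximal $L\subset J$, possibly empty, with $\Delta_L(D)>0$. Let $S$ be the Schur complement of $(M+D)_{LL}$ in $(M+D)_{JJ}$. By maximality, every nonempty principal minor of $S$ vanishes.

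It follows that $S$ has a zero row. If it did not, the digraph of its nonzero entries would contain a cycle, possibly a loop. A shortest cycle has no chords. The principal minor on its vertices would therefore be, up to sign, the nonzero product of the entries along the cycle.

Let $k$ index a zero row of $S$. Eliminating $x_L$ from (4) turns equation $k$ into

$$0=\Gamma_{L,k}(D)/\Delta_L(D).$$

Also $\Delta_{L+k}(D)=0$. By (3), some $H\subseteq L$ has $d^{L\setminus H}\Delta_H>0$. The numbers $d^{L\setminus H}\Delta_{H+k}$ and $d^{L\setminus H}\Gamma_{H,k}$ are terms in the expansions of $\Delta_{L+k}(D)$ and $\Gamma_{L,k}(D)$, respectively. Both must vanish. □

**Theorem 3.1.** For any $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the following are equivalent.

(a) $(q,M)$ is strongly isotone.

(b) PLCP$(q+\lambda p,M)$ has isotone solutions for all $p\ne0$ in some neighborhood of $-q$.

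(c) Condition (S) holds.

(d) $(q,M)$ is admissible, and $M_{JJ}x=q_J$ is inconsistent whenever $M_{JJ}$ is singular.

(e) $(q,M)$ is admissible, and $\Delta_{J+k}+\Gamma_{J,k}>0$ whenever $\Delta_J>0$ and $k\notin J$.

**Proof.** Lemma 3.1 shows that (a), (b) and (c) are equivalent. Lemma 3.2 gives (c)⇒(d). The remark after (2) gives (d)⇒(e), and Lemma 3.3 gives (e)⇒(c). □

**Remark 3.1.** The adjugates of the singular submatrices cannot be left out of (d). Let $n=3$, $q=e$, and $M_{12}=M_{23}=M_{31}=1$, with all other entries zero. Then $M\in P_0$, (1) holds for every nonsingular $M_{JJ}$, and every singular principal system is inconsistent. Nevertheless, $x=(-1,1,0)^T$ violates (S).

**Corollary 3.1.** Let $(q,M)$ be strongly isotone and $p\ne0$. The values $\lambda\ge0$ for which LCP$(q+\lambda p,M)$ is solvable form a closed interval containing $0$. For $\lambda>0$, even $z(\lambda)/\lambda$ is nondecreasing, for any choice of solutions.

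**Proof.** The last assertion is Lemma 3.1(a). The set of values contains $0$ because $q\ge0$. It is closed because there are finitely many complementary cones and each is closed.

Let $z$ give a solution at $\lambda_2$, and let $0<\lambda_1<\lambda_2$. For $\varepsilon>0$, (3) shows that $M+\varepsilon I\in P$ and that $(q,M+\varepsilon I)$ is admissible. This pair is therefore strongly isotone. Put $p_\varepsilon=p-\varepsilon z/\lambda_2$, which is nonzero for small $\varepsilon$. Then $z$ gives a solution of LCP$(q+\lambda_2p_\varepsilon,M+\varepsilon I)$. Hence a solution $z^\varepsilon$ of LCP$(q+\lambda_1p_\varepsilon,M+\varepsilon I)$ satisfies $0\le z^\varepsilon\le z$. Any limit point as $\varepsilon\to0$ gives a solution at $\lambda_1$. □

## 4. Isotonicity for Sets of Base Points

**Lemma 4.1.** Let $M\in Z$. Then $(q,M)$ is strongly isotone iff $q\ge0$, $M\in P_0$, and $q_J\ne0$ whenever $\Delta_J=0$.

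**Proof.** (⇒) This follows from Theorem 3.1(d).

(⇐) For $\varepsilon>0$, the matrix $(M+\varepsilon I)_{JJ}$ is a $K$-matrix, so its inverse is nonnegative. Letting $\varepsilon\to0$ gives $\operatorname{adj}(M_{JJ})\ge0$. Thus the pair is admissible.

If $\Delta_J=0$, these inverses are unbounded as $\varepsilon\to0$. A limit point of the normalized vectors $e^T[(M+\varepsilon I)_{JJ}]^{-1}$ is then a nonzero $h^T\ge0$ with $h^TM_{JJ}=0$. The support $H$ of $h$ has $\Delta_H=0$, so $q_H\ne0$ and $h^Tq_J>0$. Hence $M_{JJ}x=q_J$ is inconsistent, and Theorem 3.1(d) applies. □

**Theorem 4.1.** Let $n>1$, and let $\mathcal B$ be a set of nonzero nonnegative vectors in $\mathbb R^n$.

(a) Suppose $\mathcal B$ contains a positive multiple of every unit vector. Then the following are equivalent:

- for each $q\in\mathcal B$, PLCP$(q+\lambda p,M)$ has isotone solutions for all $p\neq0$ in some neighborhood of $-q$;
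- $(q,M)$ is strongly isotone for every nonzero $q\ge0$;
- $M$ is a $K$-matrix or an almost $K$-matrix.

These conditions imply $M\in P\cup P_1^*$.

(b) For any other $\mathcal B$, there is an $M\notin P\cup P_1^*$ such that $(q,M)$ is strongly isotone for all $q\in\mathcal B$.

**Proof.** (a) Assume the first condition, and apply Theorem 3.1 at a positive multiple $q$ of $e^j$. We get $M\in P_0$, and every $J$ with $\Delta_J=0$ contains $j$. Moreover,

$$0\le\Gamma_{\{j\},i}=M_{jj}q_i-M_{ij}q_j=-M_{ij}q_j\qquad(i\ne j).$$

As $j$ is arbitrary, $M\in Z$ and only $\Delta_N$ can vanish. This is the third condition. By Lemma 4.1 it implies the second, which clearly implies the first.

An almost $K$-matrix has a nonzero left null vector $h\ge0$, as in the proof of Lemma 4.1. Hence LCP$(-e,M)$ is infeasible, and $M\in P_1^*$.

(b) Suppose $\mathcal B$ contains no multiple of $e^i$. Let $M$ be the direct sum of $[1]$, placed at index $i$, and the matrix $(n-1)I-ee^T$ of order $n-1$. This is a $Z$-matrix in $P_0$, and its vanishing principal minors are exactly $\Delta_{N-i}$ and $\Delta_N$. So $M\notin P\cup P_1^*$. Every $q\in\mathcal B$ has $q_{N-i}\neq0$, and Lemma 4.1 applies. □

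**Theorem 4.2.** Let $0\le m\le n$. The pair $(q,M)$ is strongly isotone for every $q\ge0$ with at least $m$ positive coordinates iff $M\in Z\cap P_0$ and all principal minors of order at most $n-m$ are positive.

**Proof.** (⇒) By Theorem 3.1, $M\in P_0$, and $M_{jj}q_i-M_{ij}q_j\ge0$ for all $q>0$ and $i\ne j$. Letting $q\to e^j$ gives $M\in Z$. If $|J|\le n-m$, some permitted $q$ has $q_J=0$, so $\Delta_J>0$.

(⇐) A set $J$ with $\Delta_J=0$ has more than $n-m$ elements, so it meets the support of every permitted $q$. Apply Lemma 4.1. □

The case $m=0$ is Cottle's theorem on Minkowski matrices. The case $m=1$ contains Danao's necessary condition together with his Theorem 5.1. For $m=n$, the matrices are exactly those in $Z\cap P_0$.

## 5. Checking Strong Isotonicity

In complexity statements the data are rational, and time is measured in their binary length.

**Definition 5.1.** Let $R$ be the smallest set that contains the support of $q$ and satisfies: if $j\in R$ and $M_{ij}\ne0$, then $i\in R$. The pair $(q,M)$ is *connected* if $R=N$.

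For example, the pair is connected if $q>0$, or if $q\ne0$ and $M$ is irreducible. If $R\ne\emptyset$, the pair $(q_R,M_{RR})$ is always connected.

**Lemma 5.1.** Let $M\in P_0$. Then $(q,M)$ is admissible iff $R=\emptyset$ or $(q_R,M_{RR})$ is admissible.

**Proof.** The rows of $[M\ \ q]$ outside $R$ vanish in the columns indexed by $R$ and in the last column. Hence $\Gamma_{J,k}=0$ for $k\notin R$, and $\Gamma_{J,k}=\Delta_{J\setminus R}\,\Gamma_{J\cap R,k}$ for $k\in R$. □

Write a vector of $\mathbb R^{2n+1}$ in blocks as $y=(y_0,y_1,\dots,y_n)$, where $y_0=t$ and $y_i=(x_i,u_i)$. Define

$$\mathcal L=\{y: Mx+u=tq\}.$$

Its orthogonal complement $\mathcal L^\perp$ consists of the vectors $r$ with

$$r_0=-q^Th,\qquad r_i=\bigl((M^Th)_i,\,h_i\bigr),\qquad h\in\mathbb R^n.\tag{5}$$

Call $y$ *uniform* if $x_i$ and $u_i$ have the same sign ($+$, $0$ or $-$) for each $i\in N$. Call $\mathcal L$ *coherent* if each uniform $y\in\mathcal L$ satisfies $y>0$, $y<0$ or $y=0$.

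**Lemma 5.2.** For a connected pair, the following are equivalent.

(a) $(q,M)$ is admissible.

(b) For every positive $D$, the matrix $M+D$ is nonsingular and $x(D)=(M+D)^{-1}q>0$.

(c) $\mathcal L$ is coherent.

**Proof.** The uniform vectors of $\mathcal L$ are those with $u=Dx$ and $(M+D)x=tq$ for some positive $D$. Considering $t=0$ and $t=1$ shows that (b) and (c) are equivalent.

Assume (b). By continuity and Cramer's rule, $\Delta_N(D)$ and all $\Gamma_{N-k,k}(D)$ are positive for positive $D$. A multiaffine polynomial that is nonnegative on the positive orthant has nonnegative coefficients. To see this for a given monomial, let the other variables tend to zero and then let its own variables grow. So (3) gives (a).

Assume (a). By (3), $\Delta_N(D)>0$ for positive $D$, and each coordinate of $x(D)$ is either always positive or always zero. Let $V$ index the positive coordinates. It is nonempty because $q\ne0$.

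Let $x$ be supported in $V$ and close to $x(I)$, and put $u=q-Mx$. Then $x_V>0$ and $u_V>0$. Set $d_i=u_i/x_i$ on $V$ and $d_i=1$ elsewhere. Both $x_V$ and $x(D)_V$ solve the nonsingular system $(M+D)_{VV}\,\xi=q_V$, so $x=x(D)$. Therefore $u_i=d_ix_i=0$ for $i\notin V$.

Since $x_V$ ranges over an open set, $q_i=0$ and $M_{iV}=0$ for every $i\notin V$. Thus $V\supseteq R=N$. □

**Definition 5.2.** A *separator* for a nonempty proper subset $B$ of $\{0,1,\dots,n\}$ is a nonzero $r\in\mathcal L^\perp$ with $r_i\ge0$ for $i\in B$ and $r_i\le0$ for $i\notin B$.

By Stiemke's theorem of the alternative, if $B$ has no separator, then some $y\in\mathcal L$ is positive on the blocks in $B$ and negative on the others. So, if $\mathcal L$ is coherent, every $B$ has a separator.

Separators of single indices have the sign pattern of the rows of the $Z$-matrices used in Refs. 6 and 7. We shall show, by merging indices, that at most $2n$ adaptively chosen sets $B$ need to be examined.

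Assume until Theorem 5.1 that $M+I$ is nonsingular and $x^0=(M+I)^{-1}q>0$. Let $y^0\in\mathcal L$ be the positive vector with $t=1$ and $x=u=x^0$. Define $T:\mathcal L^\perp\to\mathbb R^{n+1}$ by $T(r)_i=r_i^Ty_i^0$. In the notation of (5),

$$T(r)_i=x_i^0\,\bigl((M+I)^Th\bigr)_i\qquad(i\in N),$$

so $T$ is injective. The coordinates of $T(r)$ sum to $r^Ty^0=0$. By dimension, $T$ is a bijection onto the hyperplane of vectors with sum zero.

**Definition 5.3.** A set $B\subseteq\{0,\dots,n\}$ is *settled* if:

(i) every $r\in\mathcal L^\perp$ for which $T(r)$ vanishes outside $B$ itself vanishes on the blocks outside $B$;

(ii) every uniform $y\in\mathcal L$ has one and the same sign on all blocks in $B$.

Singletons are settled. If $\{0,\dots,n\}$ is settled, then $\mathcal L$ is coherent.

**Lemma 5.3.** Let $B_1,\dots,B_s$ ($s\ge2$) be disjoint settled sets with union $U$. Let $r^a$ be a separator for $B_a$ that vanishes outside $U$. For $a\ne b$, draw an arc $a\to b$ if $r^a$ does not vanish on $B_b$. If this digraph is strongly connected, then $U$ is settled.

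**Proof.** We begin with an observation. Suppose $r\in\mathcal L^\perp$, and $T(r)$ vanishes outside $U$ and sums to zero over each $B_b$. Apply $T^{-1}$ to the restriction of $T(r)$ to each $B_b$, and use (i) for $B_b$. This gives

$$r=\rho^1+\dots+\rho^s,\qquad \rho^b\in\mathcal L^\perp\text{ vanishing outside }B_b.\tag{6}$$

For $y\in\mathcal L$, define the $s\times s$ matrix

$$G(y)_{ab}=\sum_{i\in B_b}(r_i^a)^Ty_i .$$

Its row sums are zero. The off-diagonal entries of $G(y^0)$ are negative on the arcs and zero elsewhere. So $-G(y^0)$ is the generator of an irreducible Markov chain. It has rank $s-1$ and a positive left null vector.

After multiplying the $r^a$ by positive numbers, we may assume that the column sums of $G(y^0)$ are zero. Then (6) applies to $r=\sum_ar^a$. For any $y\in\mathcal L$, the $b$th column sum of $G(y)$ equals $(\rho^b)^Ty=0$. Thus all row and column sums of every $G(y)$ vanish.

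To prove (i) for $U$, let $r\in\mathcal L^\perp$ be such that $T(r)$ vanishes outside $U$. The sums of $T(r)$ over $B_1,\dots,B_s$ form a vector with sum zero. This vector is a linear combination of the rows of $G(y^0)$. Subtract the same combination of the $r^a$ from $r$, and apply (6) to the remainder. It follows that $r$ vanishes outside $U$.

To prove (ii), let $y\in\mathcal L$ be uniform. It has a single sign on each $B_b$. Let $A$ be the set of those $b$ for which this sign is positive, and suppose that $A$ is nonempty and proper. The sum of the rows of $G(y)$ indexed by $A$, minus the sum of the columns indexed by $A$, gives

$$0=\sum_{a\in A,\ b\notin A}G(y)_{ab}\;-\sum_{a\notin A,\ b\in A}G(y)_{ab}.$$

The first sum is nonnegative, since both $r^a$ and $y$ are nonpositive on $B_b$. The terms of the second sum are nonpositive, and one is negative because some arc enters $A$. This is a contradiction.

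Hence $y$ is positive on all of the sets $B_b$ or on none. The same applies to $-y$, which proves (ii). □

**Theorem 5.1.** Suppose that $(q,M)$ is connected or that $M$ is known to be in $P_0$. Then admissibility can be decided in polynomial time, by solving at most $2n$ systems of linear inequalities in at most $n$ unknowns.

**Proof.** By Lemma 5.1 we may assume that the pair is connected. Apply the algorithm in the Appendix. A negative answer is correct by Lemma 5.2 and the remark after Definition 5.2.

A separator for $B$ is orthogonal to $y^0>0$, so it cannot vanish outside $B$. Thus every vertex of the digraph in Step 3 has an outgoing arc. The component chosen there therefore has at least two members, and their separators vanish outside their union. By Lemma 5.3, all members of the partition remain settled. If only one member is left, $\mathcal L$ is coherent and the pair is admissible.

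There are $n+1$ initial sets and at most $n$ mergers, and the final set needs no separator. So at most $2n$ separators are sought. Each is found from a linear system in $h$ that involves only the original data. □

Admissibility is the first half of Theorem 3.1(d). For column adequate matrices we can also check the second half.

**Lemma 5.4.** Column adequate matrices are in $P_0$. The following matrices are column adequate: $P$-matrices, singular $P_1$-matrices (in particular, $P_1^*$-matrices), and symmetric positive semidefinite matrices.

**Proof.** Let $M$ be column adequate and $D$ positive. A null vector of $(M+D)_{JJ}$, extended by zeros, satisfies $x\circ Mx\le0$. Hence $Mx=0$, and then $x=0$. So $\Delta_J(D)$ never vanishes, and $\Delta_J\ge0$ as in Lemma 3.2.

Next, let $M\in P_0$, and let $x\neq0$ have support $J$ and satisfy $x\circ Mx\le0$. With $d_i=-(Mx)_i/x_i$ on $J$, we have $\Delta_J(D)=0$. By (3),

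$$\Delta_J=0,\qquad d_i\,\Delta_{J-i}=0\quad(i\in J).\tag{7}$$

This is impossible for $M\in P$. If $\Delta_N$ is the only vanishing principal minor, it forces $J=N$ and $D=0$, so $Mx=0$. Finally, for symmetric positive semidefinite $M$, the inequality $x^TMx\le0$ implies $Mx=0$. □

**Theorem 5.2.** Let $M$ be column adequate and $q$ arbitrary. Then $(q,M)$ is strongly isotone iff all of the following hold.

(a) $(q,M)$ is admissible.

(b) $\ker M$ has a basis, possibly empty, of nonnegative vectors $v^1,\dots,v^s$ with pairwise disjoint supports $C_1,\dots,C_s$.

(c) For no $j$ is there an $x\ge0$ with $q-Mx\ge0$ and $(q-Mx)_{C_j}=0$.

These conditions can be checked in polynomial time, with at most $3n$ systems of linear inequalities.

**Proof.** We use two facts. First, by adequacy, a null vector of $M_{JJ}$ extended by zeros lies in $\ker M$. Second, suppose (a) holds and $\Delta_J>0$. Let $x^J$ be $(M_{JJ})^{-1}q_J$ extended by zeros, and put $u^J=q-Mx^J$. Then $x^J\ge0$, $u^J$ vanishes on $J$, and by (2), $u^J_k=\Gamma_{J,k}/\Delta_J\ge0$ for $k\notin J$.

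(⇒) Theorem 3.1 gives (a) and (S). Call a nonzero vector of $\ker M$ *elementary* if its support is minimal. Suppose that an elementary $v$, with support $C$, has entries of both signs. Choose $k$ with $v_k>0$, and put $J=C-k$. By minimality and the first fact, $\Delta_J>0$. For large $\sigma>0$, the vector $x=x^J+\sigma v$ has a negative entry, while $x\circ(q-Mx)=x\circ u^J\ge0$. This contradicts (S). So every elementary vector is nonnegative or nonpositive.

Every vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign (Ref. 11). Therefore $v\in\ker M$ implies $v^+\in\ker M$.

Let $v,v'\ge0$ be elementary vectors whose supports share an index $i$, scaled so that $v_i=v_i'$. The support of $(v-v')^+$ is strictly contained in that of $v$, so $(v-v')^+=0$. By symmetry, $v=v'$. This proves (b).

If $x$ violated (c), then $x-\sigma v^j$ would violate (S) for large $\sigma$.

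(⇐) If Theorem 3.1(e) fails, then $\Delta_J>0$ and $\Delta_{J+k}=\Gamma_{J,k}=0$ for some $J$ and $k$. A nonzero vector of $\ker M$ is then supported in $J+k$, so $J+k$ contains some $C_j$. Since $u^J$ vanishes on $J+k$, the vector $x^J$ violates (c).

Condition (a) is checked by Lemma 5.4 and Theorem 5.1. To check (b), put a basis of $\ker M$ in reduced row echelon form. If a basis as in (b) exists, this produces it up to positive factors. Condition (c) requires $s\le n$ further linear systems. □

In particular, Cottle's condition (1) can be checked in polynomial time for every $P$-matrix and every $q$. So can strong isotonicity for Danao's class $P_1^*$.

## 6. Sufficient Matrices

By Theorem 3.1, $(0,M)$ is strongly isotone iff $M\in P$, as Danao also showed. Recognizing $P$-matrices is coNP-complete (Ref. 12), so the general problem is hard already for $q=0$. For $q>0$, however, Theorem 5.1 checks admissibility, including membership in $P_0$, in polynomial time. We now show that the remaining condition is hard by itself.

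The construction adapts the idea of two competing closed classes from Tsitsiklis's proof that the unichain condition for Markov decision processes is hard to check (Ref. 13). We need a version in which each satisfying assignment determines every choice.

Suppose that each vertex $i\in N$ has two sets of successors, called options $0$ and $1$. For $J\subseteq N$, let $G_J$ be the digraph in which the vertices in $J$ use option $1$ and the others use option $0$. A vertex set is *closed* if no arc leaves it. Call $J$ *split* if $G_J$ has two disjoint nonempty closed sets.

**Lemma 6.1.** Given a Boolean circuit of two-input NAND gates, one can construct such options in polynomial time so that:

(a) $G_\emptyset$ is strongly connected;

(b) the split sets correspond bijectively to the satisfying inputs;

(c) two distinct split sets differ in at least two elements.

**Proof.** Introduce variables $v_1,\dots,v_m$ for the inputs and gates, and constants $\mathsf T$ and $\mathsf F$, each the negation of the other. A constraint $(\ell_1,\ell_2,\ell_3)$ requires that its three entries not all have the same value.

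For a gate $g$ with inputs $a$ and $b$, impose $(g,a,b)$, $(g,a,\mathsf F)$ and $(g,b,\mathsf F)$. Together these say that $g=\neg(a\wedge b)$. For the output $o$, impose $(o,\mathsf F,\mathsf F)$. The assignments satisfying all constraints correspond bijectively to the satisfying inputs.

The vertices are $\mathsf T$, $\mathsf F$, the literals $v_i,\bar v_i$, two selectors $s_i,s_i'$ for each variable, and the constraints. For a literal $\ell$, let $C(\ell)$ be the set of constraints whose first entry is $\ell$. The options are as follows.

| Vertex | Option 0 | Option 1 |
|---|---|---|
| $\mathsf T$ | all vertices | $\{s_1,\dots,s_m\}$ |
| $\mathsf F$ | all vertices | $\{s'_1,\dots,s'_m\}$ |
| $s_i$ or $s_i'$ | $\{v_i\}$ | $\{\bar v_i\}$ |
| literal $\ell$ | $\{\mathsf T\}\cup C(\ell)$ | $\{\mathsf F\}\cup C(\ell)$ |
| constraint $(\ell_1,\ell_2,\ell_3)$ | $\{\bar\ell_2\}$ | $\{\ell_2,\bar\ell_3\}$ |

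In every $G_J$, each vertex has a path to $\mathsf T$ or to $\mathsf F$. This proves (a). It also shows that, if $J$ is split, there are disjoint closed sets $X\ni\mathsf T$ and $Y\ni\mathsf F$.

In that case $\mathsf T$ and $\mathsf F$ both use option $1$, so $s_i\in X$ and $s_i'\in Y$. These two selectors must point to opposite literals. Declare the literals in $X$ true and those in $Y$ false. True literals must then use option $0$, and false ones option $1$.

A constraint lies in the same closed set as its first entry. Its option $0$ stays in that set iff $\ell_1\ne\ell_2$ in value. Its option $1$ stays there iff $\ell_1=\ell_2\ne\ell_3$. So the assignment satisfies every constraint, and it determines the option of every vertex.

Conversely, given a satisfying assignment, choose these options. Let $X$ consist of $\mathsf T$, the $s_i$, the true literals, and the constraints with true first entry. Both $X$ and its complement are closed. This proves (b).

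Two distinct assignments give different options to both $s_i$ and $s_i'$ for some $i$, which proves (c). □

**Theorem 6.1.** Given a NAND circuit, one can construct in polynomial time a rational sufficient matrix $M$ such that:

(a) $(e,M)$ is admissible;

(b) the number of vanishing principal minors of $M$ equals the number of satisfying inputs;

(c) $(e,M)$ is strongly isotone iff there is no satisfying input.

**Proof.** Use the options of Lemma 6.1. Let $L_J$ be the matrix whose $i$th column is $\sum_j(e^i-e^j)$, where $j$ runs over the successors of $i$ in $G_J$. Put $A_J=L_J+ee^T$.

Since $e^TL_J=0$, we have $\operatorname{adj}L_J=\tau e^T$ for some vector $\tau$. By the directed matrix-tree theorem, $\tau_i$ counts the spanning trees of $G_J$ directed toward $i$. Hence

$$\det A_J=e^T(\operatorname{adj}L_J)\,e=n\,e^T\tau\ge0 .$$

Equality holds iff no vertex can be reached from all vertices, that is, iff $J$ is split.

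The Markov chain with generator $-L_J^T$ has a stationary distribution $\pi^J\ge0$, and $A_J\pi^J=e$. By Lemma 6.1(a), $\det A_\emptyset>0$ and $\pi^\emptyset>0$. Define

$$\tilde M=A_\emptyset^{-1}A_N,\qquad \tilde q=A_\emptyset^{-1}e=\pi^\emptyset .$$

The $j$th column of $A_\emptyset^{-1}A_J$ is $\tilde M_{\cdot j}$ for $j\in J$, and $e^j$ otherwise. Therefore

$$\det\tilde M_{JJ}=\frac{\det A_J}{\det A_\emptyset},\qquad \tilde M_{JJ}\,\pi^J_J=\tilde q_J .$$

Put $E=\operatorname{diag}(\tilde q)$ and $M=E^{-1}\tilde ME$. Then $M\in P_0$, and $\Delta_J=0$ iff $J$ is split. This gives (b).

Moreover, every system $M_{JJ}x=e_J$ has a nonnegative solution $x$, so $\operatorname{adj}(M_{JJ})e_J=\Delta_Jx\ge0$. This gives (a). Since all these systems are consistent, Theorem 3.1(d) holds iff no principal minor vanishes. This gives (c).

Finally, suppose that $x\circ Mx\le0$ and $x_k(Mx)_k<0$, and let $J$ be the support of $x$. By (7), $\Delta_J=\Delta_{J-k}=0$, contrary to Lemma 6.1(c). Thus $M$ is column sufficient. The same argument applies to $M^T$. □

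**Corollary 6.1.** Deciding strong isotonicity is coNP-complete, even for admissible pairs with $q=e$ and $M$ sufficient. Unless NP $=$ RP, no polynomial-time algorithm decides it for $q=e$ and all $M\in P\cup P_1$.

**Proof.** An index set violating Theorem 3.1(d) is a certificate of failure, so the problem is in coNP. Hardness follows from Theorem 6.1.

A circuit with at most one satisfying input yields $M\in P\cup P_1$. By the theorem of Valiant and Vazirani (Ref. 14), a polynomial-time algorithm that decides satisfiability for all such circuits would imply NP $=$ RP. □

Thus the test of Theorem 5.2, which covers $P\cup P_1^*$, cannot be extended to $P\cup P_1$ unless NP $=$ RP.

## References

1. MAIER, G., *Problem 72-7, A Parametric Linear Complementarity Problem*, SIAM Review, Vol. 14, pp. 364-365, 1972.
2. COTTLE, R. W., *Monotone Solutions of the Parametric Linear Complementarity Problem*, Mathematical Programming, Vol. 3, pp. 210-224, 1972.
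3. KANEKO, I., *Isotone Solutions of Parametric Linear Complementarity Problems*, Mathematical Programming, Vol. 12, pp. 48-59, 1977.
4. MEGIDDO, N., *On Monotonicity in Parametric Linear Complementarity Problems*, Mathematical Programming, Vol. 12, pp. 60-66, 1977.
5. DANAO, R. A., *A Note on the Parametric Linear Complementarity Problem*, Discussion Paper No. 9607, School of Economics, University of the Philippines, 1996.
6. PANG, J. S., and CHANDRASEKARAN, R., *Linear Complementarity Problems Solvable by a Polynomially Bounded Pivoting Algorithm*, Mathematical Programming Study, Vol. 25, pp. 13-27, 1985.
7. MORRIS, W. D., and LAWRENCE, J., *Geometric Properties of Hidden Minkowski Matrices*, SIAM Journal on Matrix Analysis and Applications, Vol. 10, pp. 229-232, 1989.
8. CHU, T. H., *A Class of Polynomially Solvable Linear Complementarity Problems*, Mathematical Programming, Vol. 107, pp. 461-470, 2006.
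9. KOSACHEV, A., *Minimum-Coordinate Elimination on a Simplex: Polynomial First-Step Safety and coNP-Complete Correctness*, arXiv:2610.33908, 2026.
10. COTTLE, R. W., PANG, J. S., and STONE, R. E., *The Linear Complementarity Problem*, Academic Press, 1992.
11. ROCKAFELLAR, R. T., *The Elementary Vectors of a Subspace of $R^N$*, Combinatorial Mathematics and Its Applications, University of North Carolina Press, pp. 104-127, 1969.
12. COXSON, G. E., *The P-Matrix Problem Is co-NP-Complete*, Mathematical Programming, Vol. 64, pp. 173-178, 1994.
13. TSITSIKLIS, J. N., *NP-Hardness of Checking the Unichain Condition in Average Cost MDPs*, Operations Research Letters, Vol. 35, pp. 319-323, 2007.
14. VALIANT, L. G., and VAZIRANI, V. V., *NP Is as Easy as Detecting Unique Solutions*, Theoretical Computer Science, Vol. 47, pp. 85-93, 1986.

## Appendix

### Admissibility-Checking Algorithm

(The input is a connected pair $(q,M)$.)

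**Step 0.** *Initialization.* If $M+I$ is singular, or if $(M+I)^{-1}q$ is not positive, stop; the pair is not admissible. Otherwise, let $\Pi$ be the partition of $\{0,1,\dots,n\}$ into singletons.

**Step 1.** *Termination test.* If $\Pi$ has only one member, stop; the pair is admissible.

**Step 2.** *Separation.* For each $B\in\Pi$ not yet examined, seek $h\in\mathbb R^n$ such that the vector $r$ in (5) satisfies

$$r_i\ge0\ \ (i\in B),\qquad r_i\le0\ \ (i\notin B),\qquad \sum_{i\in B}e^Tr_i-\sum_{i\notin B}e^Tr_i=1 .$$

If there is none, stop; the pair is not admissible. Otherwise, store $r$ as the separator for $B$.

**Step 3.** *Merging.* For distinct $B,B'\in\Pi$, draw an arc $B\to B'$ if the separator for $B$ does not vanish on $B'$. Choose a strongly connected component that no arc leaves. Replace its members in $\Pi$ by their union, and return to Step 1.
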